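# On the approximation power of restricted pair-copula Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A pair-copula Bayesian network (PCBN) can be evaluated and simulated without integration when its graph is restricted, that is, has no active cycles and no interfering v-structures. We study how much accuracy this restriction costs, allowing conditional copulas to depend on the conditioning values.

Every log-concave graphical model on $n$ variables with bounded degree, variances and Hessian is within Kullback–Leibler divergence $\varepsilon n$ of a restricted PCBN whose in-degree does not depend on $n$. No decay of correlations is assumed. For Gaussian targets the approximation satisfies the simplifying assumption. Truncated vines can need a truncation level of order $n$ for the same task.

For strongly log-concave targets with condition number at most 2 and degree at most $D$, the optimal in-degree is $D^{\Theta(1/\varepsilon)}$ when $\varepsilon$ is small and $D\ge C\varepsilon^{-8}$. On planar graphs, for strongly log-concave targets with bounded condition number, in-degree $O(\log^2 n\,\log(n/\varepsilon))$ gives total divergence $\varepsilon$.

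# 1. Introduction

A **Bayesian network** (BN) describes a random vector $X=(X_v)_{v\in V}$ by a directed acyclic graph (DAG) $\mathcal G$ and the factorization

$$f(x)=\prod_{v\in V}f_{v|pa(v)}(x_v\mid x_{pa(v)}).$$

In a **pair-copula Bayesian network** (PCBN), each factor is built from a marginal density and one conditional bivariate copula per arc ([3], [12]). The arguments of these copulas are conditional margins, and computing them may require integration.

The smallest example is the diamond $1\to2\to4$, $1\to3\to4$. One of the copulas at node 4 needs the joint law of $(X_2,X_3)$, so $X_1$ has to be integrated out. Horsman [10] and Derumigny, Horsman and Kurowicka [7] showed that suitable parental orders avoid all such integrals exactly when $\mathcal G$ has no active cycles and no interfering v-structures. Such DAGs are called **restricted**.

Their theorem does not say how well restricted DAGs describe high-dimensional distributions. The diamond is repaired by one extra arc. In a large graph, however, each repair may create new forbidden patterns, and the process may end in an almost complete graph.

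**Goal 1.** Decide whether restricted PCBNs approximate sparse graphical models with an in-degree that is independent of the dimension $n$.

We prove that they do for all smooth log-concave models of bounded degree, in the sense of Definition 2.3. The error is the Kullback–Leibler divergence per variable, which is the expected loss in log-likelihood per variable. Theorem 3.3 gives an explicit random restricted DAG in which all parents lie within distance $L$. Its expected error is $O(L^{-1/3}\log L)$. The error is $O(1/L)$ for strongly log-concave targets, and for PCBNs on arbitrary DAGs of bounded degree whose pair-copula densities are close enough to 1.

**Goal 2.** Find graphs on which the total divergence can be made small.

For the last two kinds of targets, Theorem 3.5 achieves this with polylogarithmic in-degree whenever the interaction graph is planar.

**Goal 3.** Determine the price of the restriction, and compare it with the price of truncating a vine.

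The table gives the worst-case in-degree, or truncation level, for strongly log-concave targets with condition number at most 2. In the middle column, $\varepsilon$ is small and the degree bound satisfies $D\ge C\varepsilon^{-8}$.

| Model | Divergence $\varepsilon n$, degree at most $D$ | Divergence 1, planar graph |
|---|---|---|
| General PCBN | $D^{O(\log(1/\varepsilon))}$ | $O(\log^3 n)$ |
| Restricted PCBN | $D^{\Theta(1/\varepsilon)}$ | $O(\log^3 n)$ |
| Truncated vine | $\Omega(n)$ | $\Omega(\sqrt n)$ |

The lower bound for restricted PCBNs holds for every ordering of the variables, even when the target is itself a sparse Gaussian BN. It rests on Theorem 4.2: in a restricted DAG, the ancestors of a node span a graph whose treewidth is at most the in-degree of the DAG.

Approximation by small conditioning sets goes back to Vecchia [20]. Schäfer, Katzfuss and Owhadi [19] give guarantees for Gaussian processes arising from elliptic equations. Two results are closest to Theorem 3.3. Austin and Podder [1] show that local conditioning along a random order recovers the entropy of finite-state models on locally tree-like graphs, assuming strong spatial mixing. Lavenant and Zanella [13] bound the cost of generating variables in random batches, conditioning on all earlier batches. We use the random-order chain rule of these papers. Our construction bounds the whole ancestor set of each node, and for log-concave targets it needs no mixing assumption. Other borrowed ideas are credited where they are used.

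Section 2 fixes the notation. Section 3 contains the constructions, Section 4 the result on ancestors, and Section 5 the lower bounds. Section 6 discusses limitations and open questions.

# 2. Preliminaries

Throughout, $n=|V|\ge2$, and densities are positive on a product of intervals. We write $H$ for differential entropy, $I$ for mutual information and $W_2$ for the Wasserstein distance. The letters $c,C$ denote positive absolute constants.

## 2.1. Graph theory

The parents and ancestors of $v$ are $pa(v)$ and $an(v)$, and $fa(v):=pa(v)\cup\{v\}$. The in-degree of a DAG is $\max_v|pa(v)|$. A well-ordering is a total order in which parents precede their children, and $pr(v)$ is the set of nodes preceding $v$. Trails and cycles are simple paths and cycles of the skeleton. A node is converging on a trail or cycle if it has two arcs there and both point to it. The moral graph is the skeleton with every two parents of a common child joined.

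**Definition 2.1 (Restricted DAG, [7], [10]).** An ***active cycle*** is a chordless cycle of length at least 4 with exactly one converging node. For an arc $p\to t$, the ***B-set*** is $B(p,t):=pa(p)\cap pa(t)$. A DAG has ***interfering v-structures*** if some node $p$ has children $t,t'$ such that neither of $B(p,t)$ and $B(p,t')$ contains the other. A DAG with neither structure is ***restricted***.

A tree decomposition of a graph is a tree of node sets, called bags. Every node and edge must lie in a bag, and the bags containing a given node must form a subtree. The treewidth is the least $k$ for which there is such a decomposition with bags of size at most $k+1$.

**Lemma 2.2.** Let $s>0$. From a graph with $N$ nodes and treewidth at most $k$, one can remove at most $(k+1)N/s$ nodes so that all remaining components have at most $s$ nodes.

*Proof.* Root the decomposition, and take a lowest bag whose subtree contains more than $s$ nodes of the graph. Removing this bag splits the other nodes of that subtree into components of size at most $s$. Set them aside and repeat. There are at most $N/s$ rounds. □

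## 2.2. PCBNs and the loss of a DAG

Each parental set carries a total order, and $pa(v\downarrow w)$ is the set of parents of $v$ before $w$. The copula density of a PCBN is

$$c(u)=\prod_{v\in V}\prod_{w\in pa(v)}c_{wv|pa(v\downarrow w)}\big(u_{w|pa(v\downarrow w)},\,u_{v|pa(v\downarrow w)}\ \big|\ u_{pa(v\downarrow w)}\big),$$

where $u_{w|K}$ is the conditional distribution function of $U_w$ given $U_K$. The PCBN is ***simplified*** if no copula depends on its last argument. As in [7], we do not assume this. Every positive density that factorizes over $\mathcal G$ is then a PCBN on $\mathcal G$, for any parental orders [3].

The ***loss*** $\mathcal L(P,\mathcal G)$ is the minimum of $KL(P\|Q)$ over all PCBNs $Q$ on $\mathcal G$, with margins and copulas both free. By the chain rule, the minimum is attained by the law $P_{\mathcal G}$ with the same conditional densities $f_{v|pa(v)}$ as $P$. For $X\sim P$ and any well-ordering,

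$$\mathcal L(P,\mathcal G)=\sum_{v\in V}I\big(X_v;X_{pr(v)\setminus pa(v)}\mid X_{pa(v)}\big).\tag{2.1}$$

The loss is invariant under strictly increasing transformations of the coordinates, so all our results apply after such transformations. If $P$ is Gaussian, then so is $P_{\mathcal G}$, which is therefore a simplified PCBN.

A regular vine truncated after tree $k$ factorizes over a junction tree with cliques of size $k+1$ [11]. Hence it factorizes over a DAG whose skeleton has treewidth at most $k$.

## 2.3. Target distributions

Let $\Gamma$ be an undirected graph on $V$ with distance $d$, and put $\Gamma_r(v):=\{u\ne v: d(u,v)\le r\}$.

**Definition 2.3 (Log-concave model).** Let $\beta\ge1$. A law $P$ is ***$\beta$-log-concave on $\Gamma$*** if it has a density $e^{-\Phi}$ with $\Phi\in C^2(\mathbb R^V)$ and

- $0\preceq\nabla^2\Phi\preceq\beta\,\mathrm{Id}$;
- $\partial_u\partial_v\Phi=0$ for distinct non-adjacent $u,v$;
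- $\operatorname{Var}X_v\le1$ for all $v$.

It is ***strongly $\beta$-log-concave*** if also $\nabla^2\Phi\succeq\mathrm{Id}$. We always centre $X$.

We use the following standard facts ([2], [18]). Suppose that $\pi=e^{-U}$ and $U-\alpha|x|^2/2$ is convex for some $\alpha>0$. Then the marginal and conditional laws of $\pi$ have the same property, and its coordinates have variance at most $1/\alpha$. Moreover, the Talagrand and logarithmic Sobolev inequalities hold:

$$\frac\alpha2W_2^2(\mu,\pi)\le KL(\mu\|\pi)\le\frac1{2\alpha}\int\Big|\nabla\log\frac{d\mu}{d\pi}\Big|^2d\mu.\tag{2.2}$$

**Example 2.4.** Consider a PCBN with standard normal margins, skeleton of degree at most $\Delta$, and constant Gaussian pair-copulas with parameters in $[-\rho,\rho]$, where $\rho<1$. Its moral graph has degree at most $\Delta^2$. Let $\Theta$ be its precision matrix. The chain rule gives

$$\tfrac12\log\Theta_{vv}=I(X_v;X_{V\setminus\{v\}})\le\sum_{w:\,v\in fa(w)}I(X_w;X_{pa(w)})\le-\tfrac12\Delta(\Delta+1)\log(1-\rho^2).$$

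So the law is $\beta$-log-concave on the moral graph, with $\beta=(\Delta^2+1)(1-\rho^2)^{-\Delta(\Delta+1)}$. No bound on the condition number is required.

**Example 2.5.** Let $X_v=\sum_{w\in pa(v)}b_{vw}X_w+\sigma_vZ_v$ with independent logistic $Z_v$. Suppose that the degrees, the $|b_{vw}|$, the $1/\sigma_v$ and the variances are bounded. After rescaling, the law is $\beta$-log-concave on the moral graph, with $\beta$ independent of $n$. Such laws can be tail dependent, as $X_1=Z_1$, $X_2=X_1+Z_2/2$ shows.

Our sharper bounds hold when distant variables carry little information. For $S\subseteq V\setminus\{v\}$, let $d_S(v,u)\in[0,\infty]$ be the length of a shortest path of $\Gamma$ from $v$ to $u$ with no interior node in $S$.

**Definition 2.6 (Screening).** Let $M,\gamma>0$. A law is ***$(M,\gamma)$-screening on $\Gamma$*** if for every $v$ and $S\subseteq V\setminus\{v\}$ there are numbers $w_u\ge0$, $u\in S$, such that

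$$I(X_v;X_A\mid X_{S\setminus A})\le\sum_{u\in A}w_u\quad(A\subseteq S),\qquad\sum_{u\in S:\,d_S(v,u)\ge r}w_u\le Me^{-\gamma r}\quad(r=1,2,\dots).$$

**Proposition 2.7.**

(i) A strongly $\beta$-log-concave law on $\Gamma$ is $(\beta^4/2,\,2/\beta)$-screening on $\Gamma$.

(ii) Consider a PCBN on any DAG whose skeleton has degree at most $\Delta$. If all its pair-copula densities satisfy $|\log c|\le1/(8\Delta^4)$, then it is $(12,\log2)$-screening on its moral graph.

The proof is in Appendix A.

# 3. Approximation by restricted PCBNs

## 3.1. Transitive DAGs and the cone DAG

A DAG is ***transitive*** if $u\to v\to w$ implies $u\to w$.

**Lemma 3.1.** A transitive DAG is restricted. If all parental orders are inherited from one well-ordering, the conditional margins are obtained with one h-function evaluation per arc.

*Proof.* A cycle with one converging node consists of two directed paths. If its length is at least 4, it contains some $u\to v\to w$, and then $u\to w$ is a chord. All B-sets of a node $p$ equal $pa(p)$. So the DAG is restricted.

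For $w\to v$ we have $pa(w)\subseteq pa(v\downarrow w)\subseteq pr(w)$. Hence $u_{w|pa(v\downarrow w)}=u_{w|pa(w)}$, which has already been computed at $w$. The h-function of the arc $w\to v$, that is, the conditional distribution function of its copula, then turns $u_{v|pa(v\downarrow w)}$ into $u_{v|pa(v\downarrow w)\cup\{w\}}$. □

The idea of the construction is to give each node a random time and to let influence travel through $\Gamma$ at speed $L$.

**Definition 3.2 (Cone DAG).** Let $L\ge3$ be an integer and let $(\omega_v)_{v\in V}$ be independent and uniform on $[0,1]$. The ***cone DAG*** $\mathcal G_L$ has an arc $u\to v$, for $u\ne v$, if

$$\sqrt{\omega_v}-\sqrt{\omega_u}\ge d(u,v)/L.$$

**Theorem 3.3.** The cone DAG is restricted. If $\Gamma$ has degree at most $D$, its in-degree is at most $D^L$. Moreover:

(i) If $P$ is $(M,\gamma)$-screening on $\Gamma$, then $\mathbb E\,\mathcal L(P,\mathcal G_L)\le\dfrac{4M}{\gamma L}\,n$.

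(ii) If $P$ is $\beta$-log-concave on $\Gamma$, then $\mathbb E\,\mathcal L(P,\mathcal G_L)\le20\beta^2\,\dfrac{\log L}{L^{1/3}}\,n$.

The expectations are over $\omega$, and the construction uses only $\Gamma$. In particular, every law in Example 2.4 is within divergence $\varepsilon n$ of a simplified restricted PCBN whose in-degree depends only on $\Delta$, $\rho$ and $\varepsilon$.

The graph $\mathcal G_L$ is acyclic because $\omega$ increases along arcs, and it is transitive by the triangle inequality. Also $pa(v)\subseteq\Gamma_L(v)$, which has at most $D^L$ elements. It remains to prove (i) and (ii).

## 3.2. Proof of Theorem 3.3(i)

Order the nodes by $\omega$. Fix $v$, and condition on $\omega_v=t$ and on $S=pr(v)$. The weights $w_u$ of Definition 2.6 are then fixed, while the $\omega_u$, $u\in S$, are uniform on $[0,t]$. So $u\in S$ fails to be a parent of $v$ with probability

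$$1-\Big(1-\frac{d(u,v)}{L\sqrt t}\Big)_+^2\le\frac{2\,d_S(v,u)}{L\sqrt t}.$$

Nodes with $d_S(v,u)=\infty$ have weight zero. For the others,

$$\sum_u d_S(v,u)\,w_u\le\sum_{r\ge1}Me^{-\gamma r}\le M/\gamma.$$

Thus the term of $v$ in (2.1) has conditional expectation at most $2M/(\gamma L\sqrt t)$. Integrating over $t$ and summing over $v$ proves (i). □

## 3.3. Proof of Theorem 3.3(ii)

Without strong convexity, distant variables may be informative about $X_v$. The next lemma shows that, on average, they can be replaced by a small random sample of nearby variables. The sample allows us to simulate a weak noisy observation of all nearby coordinates, and such observations restore strong convexity.

Regularization by Gaussian observations is familiar from stochastic localization [8]. For the comparison of noisy channels with erasures, see [17].

**Lemma 3.4.** Let $P$ be $\beta$-log-concave on $\Gamma$. Let $\theta>0$ and $m\ge1$ satisfy $s:=\theta m<1$, and let $r\ge1$ be an integer. Fix $S\subseteq V$ and put $T:=V\setminus S$. Form $S'$ by adding each node of $T$ to $S$ independently with probability $s$. Then

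$$\sum_{v\in T}\Big[\mathbb E_{S'}H\big(X_v\mid X_{S'\cap\Gamma_r(v)}\big)-H(X_v\mid X_S)\Big]\le\zeta|T|,$$

where

$$\zeta:=\sqrt\beta\,\delta+\theta^2/2,\qquad\delta:=3e^{-m/2}+6e^{-\theta^2r/(15\beta)}.$$

*Proof.* Let $\bar x$ be the point of $[-m,m]$ nearest to $x$. With independent standard normal $Z_u$, put

$$Y_u:=\theta\bar X_u+Z_u,\qquad\tilde Y_u:=\theta X_u+Z_u\qquad(u\in T).$$

Let $\mu$ be the law of $X_T$ given $(X_S,Y)=(x_S,y)$, and let $\pi$ be its law given $(X_S,\tilde Y)=(x_S,y)$. Then $\pi\propto e^{-U}$, where

$$U(z)=\Phi(x_S,z)+\tfrac12|y-\theta z|^2,\qquad\theta^2\,\mathrm{Id}\preceq\nabla^2U\preceq2\beta\,\mathrm{Id}.$$

In all expectations below, both kernels are evaluated at $(x_S,y)=(X_S,Y)$.

**Step 1: $\mu$ is close to $\pi$.** A log-concave variable with $\mathbb EX_u^2\le1$ satisfies $\mathbb P(|X_u|>x)\le e^{1-x}$ [15]. Hence $\mathbb E(X_u-\bar X_u)^2\le\eta^2$ with $\eta:=\min(1,3e^{-m/2})$.

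The divergence of the law of $(X,Y)$ from that of $(X,\tilde Y)$ is therefore at most $\theta^2\eta^2|T|/2$. By the chain rule, this also bounds $\mathbb E\,KL(\mu\|\pi)$. The factor $\theta^2$ cancels in (2.2), and we get

$$\mathbb E\,W_2^2(\mu,\pi)\le\eta^2|T|.$$

Put $\varrho^2:=\int|z|^2d\pi$. Since $\mathbb E|X_T|^2\le|T|$, the triangle inequality gives $\mathbb E\varrho^2\le4|T|$.

**Step 2: $\pi$ is close to a local kernel.** Fix $(x_S,y)$ and a Brownian motion $b$ in $\mathbb R^T$. Let

$$\xi_t=-\int_0^t\nabla U(\xi_\tau)\,d\tau+\sqrt2\,b_t.$$

Let $\xi^*$ be the stationary solution of the same stochastic differential equation, driven by the same $b$. Strong convexity gives $|\xi_t-\xi_t^*|\le e^{-\theta^2t}|\xi_0^*|$. In particular, $\|\xi_t\|_{L^2}\le2\varrho$.

Define the Picard iterates

$$\xi^{(0)}=0,\qquad\xi_t^{(j+1)}=-\int_0^t\nabla U(\xi^{(j)}_\tau)\,d\tau+\sqrt2\,b_t.$$

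By induction, $\|\xi_t-\xi_t^{(j)}\|_{L^2}\le2\varrho(2\beta t)^j/j!$. Take $t=r/(15\beta)$, so that $(2\beta t)^r/r!\le(2e/15)^r\le e^{-r}$. The law $\nu$ of $\xi_t^{(r)}$ then satisfies

$$W_2(\pi,\nu)\le3\varrho\,e^{-\theta^2r/(15\beta)}.$$

Combining this with Step 1, the one-dimensional marginals satisfy

$$\sum_{v\in T}\mathbb E\,W_2^2(\mu_v,\nu_v)\le\mathbb E\,W_2^2(\mu,\nu)\le\delta^2|T|.\tag{3.1}$$

Each iteration reads only neighbouring coordinates. So $\nu_v$ is a function of

$$F_v:=\big(X_{S\cap\Gamma_r(v)},\,Y_{T\cap\Gamma_r(v)},\,Y_v\big).$$

**Step 3: from transport to entropy.** Let $N$ be an independent standard normal variable, and let $\sigma>0$. Adding noise increases entropy and conditioning decreases it, so

$$H(X_v\mid F_v)\le H(X_v+\sigma N\mid X_S)+I\big(X_v+\sigma N;\,X_S,Y\mid F_v\big).\tag{3.2}$$

Since $\nu_v$ is a function of $F_v$, the last term is at most the expected divergence between $\mu_v$ and $\nu_v$, both convolved with the law of $\sigma N$. By joint convexity of $KL$, this is at most $\mathbb EW_2^2(\mu_v,\nu_v)/(2\sigma^2)$.

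For the other term, let $e_v$ be the $v$-th unit vector. Then

$$\begin{aligned}H(X_v+\sigma N\mid X_S)-H(X_v\mid X_S)&=I(N;\,X_v+\sigma N,X_S)\le I(N;\,X+\sigma Ne_v)\\&\le\mathbb E\big[\Phi(X+\sigma Ne_v)-\Phi(X)\big]\le\beta\sigma^2/2.\end{aligned}$$

Sum (3.2) over $v\in T$, apply (3.1) and choose $\sigma^2=\delta/\sqrt\beta$. This gives

$$\sum_{v\in T}\big[H(X_v\mid F_v)-H(X_v\mid X_S)\big]\le\sqrt\beta\,\delta\,|T|.$$

Given $X_v$, the variable $Y_v$ is independent of the rest of $F_v$. Deleting it from $F_v$ therefore increases $H(X_v\mid F_v)$ by at most $I(X_v;Y_v)\le\theta^2/2$.

**Step 4: simulating $Y$.** Let $\varphi$ be the standard normal density. Given $X_u=x$, the density of $Y_u$ is at least $\varphi(|y|+s)$, and the integral of this function is at least $1-s$. So the density can be written as $(1-s)q_0(y)+s\,q_1(y\mid x)$ for probability densities $q_0$ and $q_1$.

We may thus draw $Y_u$ from $q_1(\cdot\mid X_u)$ if $u\in S'$, and from $q_0$ otherwise. Then $F_v$ without $Y_v$ is a function of $S'$, $X_{S'\cap\Gamma_r(v)}$ and independent randomness. The data-processing inequality and Step 3 complete the proof. □

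We now prove (ii). Each $X_v$ has variance at most 1. Its density given all other variables is at most $\sqrt{\beta/2\pi}$, by a second-order expansion at the mode. Hence, for all $A\subseteq V\setminus\{v\}$,

$$\tfrac12\log(2\pi/\beta)\le H(X_v\mid X_A)\le\tfrac12\log(2\pi e).\tag{3.3}$$

This interval has length at most $\beta/2$. Choose

$$\theta=L^{-1/3},\qquad m=\log L,\qquad r=\lceil5\beta L^{2/3}\log L\rceil,\qquad a=\theta m+2r/L.$$

Then $a\le13\beta L^{-1/3}\log L$ and $\zeta\le10\sqrt\beta\,L^{-1/3}$. If $a\ge1$, the claim follows from (2.1) and (3.3). So assume $a<1$.

For real $t$, put $S_t:=\{u:\omega_u\le t\}$ and

$$g(t):=\sum_v\mathbb EH(X_v\mid X_{S_t\setminus\{v\}}),\qquad g_r(t):=\sum_v\mathbb EH(X_v\mid X_{S_t\cap\Gamma_r(v)}).$$

The chain rule in the order given by $\omega$ shows that $H(X)=\int_0^1g$.

Average Lemma 3.4 over $S=S_t$, where $0\le t<1$. The event $v\in T$ has probability $1-t$ and is independent of the status of the other nodes. Dividing by $1-t$, and using that $g_r$ is non-increasing, we obtain

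$$g_r(t+s)\le g_r\big(t+(1-t)s\big)\le g(t)+\zeta n.$$

If $\omega_v=t$, every node of $S_{t-2r/L}\cap\Gamma_r(v)$ is a parent of $v$. Therefore

$$\mathbb E\,\mathcal L(P,\mathcal G_L)\le\int_0^1g_r(t-2r/L)\,dt-\int_0^1g(t)\,dt.$$

For $t\ge a$, the first integrand is at most $g(t-a)+\zeta n$. After cancellation, two integrals over intervals of length $a$ remain, and (3.3) bounds their difference by $a\beta n/2$. The total is at most $(\zeta+a\beta/2)n\le20\beta^2nL^{-1/3}\log L$. □

## 3.4. Planar graphs

On planar graphs we can avoid losing any short-range dependence. The construction combines recursive separators [14] with a colouring of blocks, a device used on lattices in [4]. No bound on the degree is needed.

**Theorem 3.5.** Let $\Gamma$ be planar, let $R\ge1$ be an integer and put $J:=1+\log_{3/2}n$. There is a restricted DAG $\mathcal G$ with in-degree at most $2J(16JR+1)$ such that

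$$\mathcal L(P,\mathcal G)\le nMe^{-\gamma R}$$

for every $P$ that is $(M,\gamma)$-screening on $\Gamma$. In particular, for fixed $M,\gamma$ and $0<\varepsilon\le1$, in-degree $O(\log^2n\,\log(n/\varepsilon))$ gives loss at most $\varepsilon$.

*Proof.* The components of $\Gamma$ are the *pieces* of depth 1. In a piece $K$, choose a breadth-first tree of $\Gamma[K]$, and let $\lambda_K(u)$ be the distance from its root. By Lipton and Tarjan [14, Lemma 2], there is a union $Z_K$ of two root paths such that all components of $\Gamma[K\setminus Z_K]$ have at most $2|K|/3$ nodes. These components are the pieces of the next depth. There are at most $J$ depths.

A node $u\in Z_K$ receives the depth of $K$ and the colour $\lfloor\lambda_K(u)/R\rfloor\bmod2$. Order the nodes by depth, then by colour, and then arbitrarily. Draw a *basic arc* $u\to v$ if $u\in pr(v)$ and $d_{pr(v)}(v,u)\le R$. Let $\mathcal G$ be the transitive closure. It is restricted by Lemma 3.1, and the bound on the loss follows from (2.1) and Definition 2.6.

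It remains to count ancestors. Let $u\to v$ be basic, with $u\in Z_K$. All nodes of the connecting path have at least the depth of $K$. Distinct pieces of the same depth are non-adjacent, so this path lies in $K$. Consequently, any chain of basic arcs starting at $u$ stays in $K$, together with its connecting paths.

Split such a chain into at most $2J$ runs of constant depth and colour. A run lies in a single set $Z_{K'}$ with $K'\subseteq K$. For consecutive nodes of the run, the values of $\lambda_{K'}$ differ by at most $R$ and the colours agree. Hence $\lfloor\lambda_{K'}/R\rfloor$ is constant on the run.

Two nodes of the run on the same root path are therefore within distance $R$ in $\Gamma[K']$. If the run does not lie on a single root path, a basic arc joins its two parts. So the run has diameter at most $3R$ in $\Gamma[K']$. The two ends of the whole chain are thus within distance $8JR$ in $\Gamma[K]$.

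It follows that every ancestor $u$ of $v$ belongs to $Z_K$ for one of the at most $J$ pieces $K$ containing $v$, and satisfies $|\lambda_K(u)-\lambda_K(v)|\le8JR$. The set $Z_K$ has at most two nodes for each value of $\lambda_K$. This proves the bound on the in-degree. □

# 4. On the ancestors in restricted DAGs

A restricted DAG of small in-degree can have large treewidth. An example is a bipartite expander directed from one side to the other. We show that this cannot happen among the ancestors of a single node. The first two steps of the proof are close to [10, Lemmas 5.7 and 5.9].

**Lemma 4.1.** In a DAG without active cycles, every cycle with exactly one converging node can be triangulated by chords.

*Proof.* If the length is at least 4, there is a chord $x\to y$, which splits the cycle into two shorter cycles. By acyclicity, each of them has a converging node.

The node $x$ is converging in neither. The node $y$ is converging in both only if it was the original converging node. Any other converging node was already converging in the original cycle. So the two cycles have at most two converging nodes in total, hence exactly one each. We conclude by induction. □

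**Theorem 4.2.** Let $\mathcal G$ be a restricted DAG with in-degree at most $k$. For every $v$, the skeleton induced on $an(v)\cup\{v\}$ has treewidth at most $k$.

*Proof.* By induction on $|an(v)|$, we construct a decomposition that has $fa(v)$ as a bag. Put $K:=pa(v)$ and $Y:=an(v)\setminus K$.

For $x\in Y$, let $K(x)\ne\emptyset$ be the set of nodes of $K$ reached from $x$ by a directed path whose other nodes lie in $Y$. For distinct $p,p'\in K$, write $p\sim p'$ if both lie in some $K(x)$. We establish four properties.

**P1.** *If distinct $p,p'\in K$ are joined by a trail with interior in $Y$ and no converging node, then they are adjacent. In particular, $p\sim p'$ implies adjacency.*

Close the trail through $v$ and triangulate the resulting cycle. Since $v$ has no neighbour in $Y$, its triangle is $v,p,p'$. If $p\sim p'$, two directed paths of minimal total length from a common $x\in Y$ form such a trail.

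**P2.** *If $p\sim p'$ and $p\to p'$, there are a child $t$ of $p$ and a node $x\in Y\cap B(p,t)$ such that either $t=p'$, or $t\in Y$ and $p'\in K(t)$.*

Take a shortest trail from $p$ to $p'$ that starts with $p\leftarrow x$ for some $x\in Y$, has interior in $Y$, and has no converging node. With the arc $p\to p'$ it forms a cycle whose only converging node is $p'$. So the trail has the form $p\leftarrow\cdots\leftarrow z\to\cdots\to p'$.

In a triangulation of this cycle, let $t$ be the third node of the triangle on the edge $xp$. An arc $t\to p$ would give a shorter trail of the same kind. Hence $p\to t$, and $x\to t$ by acyclicity. Since $t$ is not an ancestor of $p$, it lies on the path $z\to\cdots\to p'$.

**P3.** *If $p\sim p'$ and $p\to p'$, then $fa(p)\cap K\subseteq pa(p')$.*

Take $x,t$ from P2. Since $x\in B(p,t)\setminus B(p,v)$, we have $B(p,v)\subseteq B(p,t)$. Thus every $q\in pa(p)\cap K$ is a parent of $t$, and so has a directed path to $p'$ with interior in $Y$. By P1 and acyclicity, $q\to p'$.

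**P4.** *If $p'$ and $p''$ are distinct children of $p$ with $p\sim p'$ and $p\sim p''$, then $p'\sim p''$.*

Let $(x',t')$ and $(x'',t'')$ be given by P2. By symmetry, assume that $B(p,t')\subseteq B(p,t'')$. Then $x'$ is a parent of both $t'$ and $t''$, so $p',p''\in K(x')$.

Now let $A$ be a connected component of the graph $(K,\sim)$, and let $p^*$ be its last node in a well-ordering. Take a shortest $\sim$-path from $p\in A$ to $p^*$. By P1 and P4, no interior node of this path precedes both of its neighbours. The path is therefore increasing, and repeated use of P3 gives

$$fa(p)\cap K\subseteq fa(p^*)\qquad(p\in A).\tag{4.1}$$

The sets $Y_A:=\{x\in Y:K(x)\subseteq A\}$ partition $Y$, and $Y_A\subseteq an(p^*)$. An arc $x\to y$ inside $Y$ implies $K(y)\subseteq K(x)$, so it does not join different parts.

Let $x\in Y_A$. Its children in $K$ lie in $A$. By P1, its parents in $K$ are parents of every $p\in K(x)$. So by (4.1), all neighbours of $Y_A$ in $an(v)\cup\{v\}$ that are outside $Y_A$ lie in $fa(p^*)\cap K$.

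Take the decomposition for $p^*$ given by induction, and intersect its bags with $Y_A\cup(fa(p^*)\cap K)$. Attach the bag that came from $fa(p^*)$ to a new bag $fa(v)$. Doing this for every $A$ gives the required decomposition. □

# 5. Lower bounds

In this section $\Gamma$ is a $\Delta$-regular graph on $n$ nodes, and $\ell:=\log n/\log\Delta$.

**Assumption 5.1.** All adjacency eigenvalues of $\Gamma$ except the largest have absolute value at most $\lambda:=2\sqrt\Delta$, and the girth $g$ is at least $2\ell/3$.

The graphs of Lubotzky, Phillips and Sarnak [16] satisfy this assumption, with $\Delta=p+1$ and $n=q(q^2-1)/2$. Here $p<q$ are any primes congruent to 1 modulo 4 such that $p$ is a square modulo $q$.

Let $e(A,B)$ count the ordered adjacent pairs in $A\times B$. The eigenvalue bound gives the expander mixing inequality

$$\Big|e(A,B)-\frac\Delta n|A||B|\Big|\le\lambda\sqrt{|A||B|}.\tag{5.1}$$

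**Theorem 5.2.** There are absolute constants $c,C$ such that the following holds under Assumption 5.1 whenever $\Delta,\ell\ge C$. There is a Gaussian BN $P$ with skeleton $\Gamma$, whose precision matrix has spectrum in $[0.81,1.21]$, such that:

(i) Every DAG $\mathcal G$ whose skeleton has treewidth at most $n/100$ satisfies $\mathcal L(P,\mathcal G)\ge cn$.

(ii) If $\Delta\ge C\ell^4$, every restricted DAG $\mathcal G$ with $\mathcal L(P,\mathcal G)\le cn/\ell$ has at least $n/\Delta$ nodes with more than $n/\Delta$ parents.

An edge of $\Gamma$ is ***missed*** by $\mathcal G$ if its ends are not adjacent in $\mathcal G$. We first show that missed edges are costly in every well-ordering. We then show that a sparse restricted DAG misses many of them.

## 5.1. The cost of missed edges

Orient $\Gamma$ acyclically, and call the result $\mathcal G_0$. Marcus, Spielman and Srivastava [5] prove that every bipartite graph of degree at most $\Delta$ has a signing whose adjacency matrix has norm at most $2\sqrt\Delta$. Apply this to the bipartite graph that joins a row copy of $v$ to a column copy of $u$ for each arc $u\to v$ of $\mathcal G_0$.

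We obtain a matrix $\Lambda$ with $\|\Lambda\|\le1/10$, whose entries are $\Lambda_{vu}=\pm1/(20\sqrt\Delta)$ on arcs $u\to v$ and zero elsewhere. Let $P$ be the law of $X=\Lambda X+Z$ with $Z$ standard normal. Its precision matrix is

$$\Theta=(\mathrm{Id}-\Lambda)^\top(\mathrm{Id}-\Lambda)=\mathrm{Id}-N,\qquad N:=\Lambda+\Lambda^\top-\Lambda^\top\Lambda.$$

The spectrum of $\Theta$ lies in $[0.81,1.21]$, and $\|N\|\le1/4$.

**Lemma 5.3.** Let $g\ge6$. If a DAG $\mathcal G$ misses $e$ edges, then

$$\mathcal L(P,\mathcal G)\ge\frac e{3000\Delta}-3\cdot4^{-g}n.$$

*Proof.* Fix a well-ordering of $\mathcal G$ and a node $z$. Put $S:=pr(z)\cup\{z\}$, $T:=V\setminus S$ and $A:=pr(z)\setminus pa(z)$. The precision matrix of $X_S$ is the Schur complement

$$J=\mathrm{Id}-N_{SS}-\sum_{j\ge0}N_{ST}N_{TT}^jN_{TS}.\tag{5.2}$$

Its spectrum also lies in $[0.81,1.21]$. Hence

$$I(X_z;X_A\mid X_{pa(z)})=-\frac12\log\Big(1-\frac{J_{zA}J_{AA}^{-1}J_{Az}}{J_{zz}}\Big)\ge\frac13\sum_{u\in A}J_{uz}^2.\tag{5.3}$$

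Let $J'$ be obtained by keeping only the terms $j\le\lfloor g/2\rfloor-3$ of the series. Then $\|J-J'\|\le3\cdot2^{-g}$.

Let $u\to v$ be an arc of $\mathcal G_0$ with $u,v\in S$. The $(u,v)$ entry of the $j$-th term is a sum over sequences $u,w_0,\dots,w_j,v$ with all $w_i\in T$. In a non-zero summand, consecutive nodes are equal, are adjacent, or have a common child in $\mathcal G_0$. For a retained term, the sequence therefore gives a walk in $\Gamma$ of length at most $2j+4\le g-2$.

This walk must use the edge $uv$, since otherwise $\Gamma$ would have a cycle shorter than $g$. Only a step with end-point $u$ can use the arc $u\to v$. So it is used in the first step, and $w_0$ is a parent of $v$ in $\mathcal G_0$.

As $g\ge5$, such a $w_0$ satisfies $N_{uw_0}=-\Lambda_{vu}\Lambda_{vw_0}$, and also $N_{uv}=\Lambda_{vu}$. Thus

$$J'_{uv}=-\Lambda_{vu}\Big(1-\sum_{j\le\lfloor g/2\rfloor-3}\Lambda_{vT}N_{TT}^jN_{Tv}\Big).$$

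The sum has absolute value at most $\frac1{10}\sum_{j\ge0}4^{-j-1}=\frac1{30}$. Since $J'$ is symmetric, its squared entries on edges of $\Gamma$ are at least $(29/30)^2/(400\Delta)$.

Let $e_z$ be the number of $\Gamma$-neighbours of $z$ in $A$. Using $(x+y)^2\ge x^2/2-y^2$, the right side of (5.3) is at least $e_z/(3000\Delta)-3\cdot4^{-g}$. Since $\sum_ze_z=e$, the lemma follows from (2.1). □

## 5.2. Sparse restricted DAGs miss many edges

**Lemma 5.4.** Under Assumption 5.1, put $\kappa:=4\lceil\ell\rceil+4$ and suppose that $\Delta\ge(64\kappa)^4$. A restricted DAG with in-degree at most $n/\Delta$ misses more than $n\Delta/(128\kappa)$ edges.

*Proof.* Put $m:=\lfloor n/\kappa\rfloor\ge n/(2\kappa)$ and $b:=\Delta m/n\ge\Delta/(2\kappa)$. The hypothesis on $\Delta$ gives

$$b\ge16\lambda\Delta^{1/4}.\tag{5.4}$$

Since $\kappa bm/32\ge n\Delta/(128\kappa)$, it suffices to derive a contradiction from the assumption that at most $\kappa bm/32$ edges are missed. Call $u$ a *$\Gamma$-parent* of $v$ if it is both a parent and a $\Gamma$-neighbour of $v$.

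**Step 1: selecting layers.** Take $\kappa$ consecutive blocks of $m$ nodes in a well-ordering. At most $\kappa/2$ pairs of blocks have more than $bm/16$ missed edges between them. Discard one block from each such pair. From the remaining blocks choose $V_1,\dots,V_{\kappa/2}$, in increasing order.

Let $W_1:=V_1$. Let $W_{i+1}$ consist of the nodes of $V_{i+1}$ with at least $b/8$ $\Gamma$-parents in $W_i$. We claim that $|W_i|\ge m/2$ for all $i$.

Suppose that this holds for $i$, but that $Z:=V_{i+1}\setminus W_{i+1}$ has more than $m/2$ nodes. By (5.1), $e(Z,W_i)\ge b|Z|/2-\lambda m$. Fewer than $b|Z|/8$ of these edges are arcs of the DAG. So more than $3bm/16-\lambda m\ge bm/16$ of them are missed, contrary to the choice of the blocks.

**Step 2: growth of the ancestors.** Pick $v\in W_{\kappa/2}$ and put $A_{\kappa/2}:=\{v\}$. Let $A_i\subseteq W_i$ be the set of all $\Gamma$-parents in $W_i$ of nodes of $A_{i+1}$. By (5.1),

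$$\frac b8|A_{i+1}|\le\frac bm|A_i||A_{i+1}|+\lambda\sqrt{|A_i||A_{i+1}|}.$$

One of the two terms on the right is at least half of the left side. With (5.4), this gives

$$|A_i|\ge\min\big(m/16,\ \sqrt\Delta\,|A_{i+1}|\big).$$

There are at least $2\ell$ steps from $A_{\kappa/2}$ to $A_2$, and $\Delta^\ell=n$. Hence $|A_2|\ge m/16$.

**Step 3: treewidth.** Let $F$ be the graph of the edges of $\Gamma$ between $A_1$ and $A_2$ that are not missed. It has at most $2m$ nodes and at least $bm/128$ edges. All its nodes are ancestors of $v$, so its treewidth is at most $n/\Delta$ by Theorem 4.2.

Apply Lemma 2.2 with $s=m/512$. At most $2048n/\Delta$ nodes are removed, and they meet at most $2048n\le4096\kappa m$ edges. By (5.1), the remaining components contain at most $m(b/512+\lambda)$ edges in total. Therefore

$$3b/512\le4096\kappa+\lambda\le2\lambda,$$

which contradicts (5.4). □

## 5.3. Proof of Theorem 5.2

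For (i), apply Lemma 2.2 with $s=n/8$ to the skeleton of $\mathcal G$. At most $n/8$ nodes are removed, and they meet at most $n\Delta/8$ edges of $\Gamma$. By (5.1), the components contain at most $n(\Delta/8+\lambda)/2\le3n\Delta/16$ edges of $\Gamma$. So at least $3n\Delta/16$ of the $n\Delta/2$ edges are missed, and Lemma 5.3 gives (i).

For (ii), let $e$ be the number of missed edges. Since $g\ge2\ell/3$, Lemma 5.3 gives $e\le n\Delta/(256\kappa)$ if $c$ is small and $C$ is large.

Let $Y$ be the set of nodes with more than $n/\Delta$ parents, and delete all arcs meeting $Y$. The DAG remains restricted, because both forbidden structures are induced subgraphs without isolated nodes. It now misses at most $e+\Delta|Y|$ edges. Lemma 5.4 yields $|Y|>n/(256\kappa)\ge n/\Delta$. □

## 5.4. The optimal in-degree

Let $k(D,\varepsilon)$ be the least $k$ such that every strongly 2-log-concave law, on any graph of degree at most $D$, has loss at most $\varepsilon n$ on some restricted DAG of in-degree at most $k$.

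**Corollary 5.5.** There are absolute constants $c,C$ such that, for $0<\varepsilon\le c$ and $D\ge C\varepsilon^{-8}$,

$$D^{c/\varepsilon}\le k(D,\varepsilon)\le D^{C/\varepsilon}.$$

*Proof.* The upper bound follows from Proposition 2.7(i) and Theorem 3.3(i) with $L=\lceil32/\varepsilon\rceil$.

For the lower bound, choose a prime $p\equiv1\pmod4$ with $\Delta=p+1\in[\sqrt D/4,\sqrt D]$. Put $j:=\lfloor c'/\varepsilon\rfloor$ for a small absolute constant $c'$. By Linnik's theorem, there is a prime $q\equiv1\pmod{4p^j}$ with $q\le(4p^j)^{O(1)}$. By quadratic reciprocity, $p$ is a square modulo $q$. The graph of [16] then has $j\le\ell\le O(j)$.

For suitable constants, Theorem 5.2(ii) applies to every restricted DAG with loss at most $\varepsilon n$. After rescaling, its law $P$ is strongly 2-log-concave on the moral graph of $\mathcal G_0$, which has degree at most $\Delta^2\le D$. Hence $k(D,\varepsilon)>n/\Delta\ge\Delta^{j-1}\ge D^{c/\varepsilon}$. □

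**Remark 5.6.** The remaining entries of the table in Section 1 follow directly.

- Without the restriction, take any order and $pa(v)=pr(v)\cap\Gamma_R(v)$. By screening, $R=O(\log(1/\varepsilon))$ gives loss at most $\varepsilon n$.
- Theorem 5.2(i), with $p$ fixed and $q\to\infty$, shows that truncated vines need level $\Omega(n)$.
- On the $\sqrt n\times\sqrt n$ grid, take the Gaussian law with $\Theta=\mathrm{Id}-N$, where $40N$ is the adjacency matrix. All terms subtracted in (5.2) are non-negative, so by (5.3) each missed edge costs at least $1/4800$. The grid has treewidth $\sqrt n$, and deleting an edge lowers the treewidth by at most one. A vine truncated at level $k$ therefore has divergence at least $(\sqrt n-k)/4800$.

# 6. Conclusion and future work

For the log-concave and weakly dependent targets of bounded degree considered here, integration-free computation is compatible with an in-degree that depends on the accuracy per variable but not on the dimension. Truncated vines do not have this property. In the setting of Corollary 5.5, the price of the restriction is an in-degree exponential in $1/\varepsilon$, where general DAGs need only a polynomial one.

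Several questions remain.

- For non-Gaussian targets our approximations are in general not simplified, and in all cases their margins may differ from those of $P$. We have not bounded the cost of imposing either constraint.
- The lower bounds count all arcs, including those that carry the independence copula. Counting only non-trivial copulas is a different problem.
- We do not know the optimal exponent in Theorem 3.3(ii), or the growth of $k(D,\varepsilon)$ for fixed $D$.
- We do not know whether a dimension-free approximation exists for every PCBN of bounded degree with bounded pair-copula densities.

# A. Proof of Proposition 2.7

Fix $v$ and $S\subseteq V\setminus\{v\}$, and put $T:=V\setminus(S\cup\{v\})$.

**(i).** We use the locality of Langevin dynamics, as in [6]. Let $e^{-\Psi}$ be the density of $X_{S\cup\{v\}}$. For $u\in S$,

$$\partial_u\Psi(x)=\mathbb E\big[\partial_u\Phi(X)\mid X_{S\cup\{v\}}=x\big].$$

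Let $x^0$ be $x$ with $x_v$ replaced by 0, and put $G_u(x):=\partial_u\Psi(x)-\partial_u\Psi(x^0)$.

Run two Langevin diffusions on $\mathbb R^T$ with the same starting point and the same Brownian motion. Freeze the other coordinates at $x$ in the first and at $x^0$ in the second. Their difference $y_t\in\mathbb R^V$ equals $x_v$ at $v$ and vanishes on $S$.

The difference of the two values of $\nabla\Phi$ is $(\beta\,\mathrm{Id}-R_t)y_t$, where $\beta\,\mathrm{Id}-R_t$ is an average of Hessians. Thus $\|R_t\|\le\beta-1$, and $R_t$ vanishes at distinct non-adjacent pairs. For $u\in T$,

$$y_{t,u}=\int_0^te^{-\beta(t-\tau)}(R_\tau y_\tau)_u\,d\tau.$$

On a fixed finite time interval, let $f_r$ be the supremum of the Euclidean norm of $y_t$ restricted to $\{u\in T\cup\{v\}:d_S(v,u)\ge r\}$. Put $q:=1-1/\beta$.

If $d_S(v,u)\ge r$, then every neighbour $u'\in T\cup\{v\}$ of $u$ has $d_S(v,u')\ge r-1$. Hence $f_r\le qf_{r-1}$ for $r\ge1$. Also $f_0\le|x_v|+f_1$. Together these give $f_r\le\beta q^r|x_v|$.

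On $\{u\in S:d_S(v,u)\ge r\}$, the difference of the gradients therefore has norm at most $(\beta-1)f_{r-1}\le\beta^2q^r|x_v|$ at all times. The two diffusions converge in $W_2$ to the two conditional laws of $X_T$, and $\nabla\Phi$ is Lipschitz. Taking expectations and letting $t\to\infty$, we obtain

$$\sum_{u\in S:\,d_S(v,u)\ge r}G_u(x)^2\le\beta^4q^{2r}x_v^2.\tag{A.1}$$

Let $A\subseteq S$. The information $I(X_v;X_A\mid X_{S\setminus A})$ is at most the expected divergence of the law of $X_A$ given $(X_v,X_{S\setminus A})$ from the same kernel evaluated at $(0,X_{S\setminus A})$. By (2.2) with $\alpha=1$, this is at most $\sum_{u\in A}w_u$, where $w_u:=\frac12\mathbb E\,G_u(X_{S\cup\{v\}})^2$. The required tail bound follows from (A.1), since $\mathbb EX_v^2\le1$ and $q^{2r}\le e^{-2r/\beta}$.

**(ii).** We work with uniform margins and put $p:=1/(2\Delta^2)$. At most $\Delta(\Delta+1)\le2\Delta^2$ pair-copula factors involve a given variable. So its density given all other variables takes values in $[e^{-p},e^p]\subseteq[1/2,2]$. Any two such densities are within total variation distance $p$. They depend only on the at most $\Delta^2$ neighbours in the moral graph.

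We use Dobrushin's comparison theorem [9, Theorem 8.20], which concerns two laws on a finite product space. Suppose that changing coordinate $j$ moves the full conditional law at $i$ by at most $C_{ij}$ in total variation, and that all row sums of $C$ are below 1. Suppose also that the full conditionals of the two laws at $j$ differ by at most $b_j$. Then their marginals at $v$ differ by at most $\sum_{k\ge0}(C^kb)_v$.

Apply this to the laws of $U_{V\setminus S}$ given two values of $U_S$ that differ only on $A$. The two marginals at $v$ are within total variation distance $\sum_{u\in A}a_u$. Here $a_u$ is the sum of $p^{\text{length}}$ over all walks from $v$ to $u$ in the moral graph that meet $S$ only at their last node. We have

$$\sum_{u\in S:\,d_S(v,u)\ge r}a_u\le\sum_{k\ge r}(p\Delta^2)^k=2^{1-r}.$$

Both marginal densities $f,f'$ are mixtures of full conditionals, so they take values in $[1/2,2]$. Hence

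$$KL(f\|f')\le\int\frac{(f-f')^2}{f'}\le3\int|f-f'|\le6\sum_{u\in A}a_u.$$

As in (i), this bounds $I(U_v;U_A\mid U_{S\setminus A})$. The weights $w_u:=6a_u$ therefore have both required properties. □
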